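\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath}
\usepackage{enumitem}
\usepackage{tikz}

\title{A Short Hardness Proof for Graph Partitioning with Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In graph partitioning with replication, the $n$ nodes of a graph are placed on $P$ processors that hold at most $\frac{1+\varepsilon}{P} \cdot n$ nodes each. A node may be placed on several processors, and the cost is the number of edges whose endpoints share none. Papp, B\"ohnlein and Yzelman showed that for $P=2$ and every fixed $\varepsilon \in (0,1)$, no finite approximation factor is achievable in polynomial time unless $\mathsf{P}=\mathsf{NP}$. Their proof builds on the hardness of balanced bicliques, which it adapts to $\varepsilon$ by padding.

We prove this theorem with one short reduction from \textsc{Clique}. Two overlapping cliques nearly fill the processors, and the remaining space suffices exactly if the input has a $k$-clique. A variant of the construction extends the theorem to every fixed $P \geq 2$, and also rules out an additive error of $n^{2-\delta}$ for every fixed $\delta>0$, which the same authors proved for $P=2$. The reductions are many-one for rational $\varepsilon$; for irrational $\varepsilon$, they are Turing reductions to the task of finding an approximate solution.
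\end{abstract}

\keywords{Partitioning, Replication, Inapproximability, Clique}

\maketitle

\section{Introduction}

When a computation is distributed over several processors, each processor should receive a limited share of the work, and little data should travel between them. Balanced graph partitioning is a standard model of this task. If we allow \emph{replication}, then a processor with spare capacity may repeat an operation of another processor, and thereby avoid communicating with it.

This freedom makes the optimum much harder to approach. The main theoretical result of Papp, B\"ohnlein and Yzelman~\cite[Theorem~4.1]{PBY} is that for every imbalance parameter $\varepsilon \in (0,1)$, achieving any finite approximation factor is NP-hard. They also prove hardness for an additive error of $n^{2-\delta}$~\cite[Theorem~4.2]{PBY}. Both proofs are for two processors.

The first of these proofs is a chain of three reductions. It imports the NP-hardness of the balanced complete bipartite subgraph problem, which comes from a reduction from \textsc{Clique}. It then moves the size of the required subgraph to a prescribed fraction of the nodes, with one padding procedure to lower this fraction and another to raise it. Finally, it passes to the complement graph, where the subgraph becomes a vertex separator. The additive result takes a fourth reduction, whose analysis needs several exchange arguments, a case distinction, and a second imbalance parameter to deal with rounding.

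Our main goal is to replace this chain by a single step. We choose the number of nodes \emph{first}, which fixes the capacity of a processor. We then give each processor a clique that is smaller than this capacity by an amount of our choice. The cliques may overlap, so they fit into the graph whatever the value of $\varepsilon$ is. From this point on, neither $\varepsilon$ nor rounding plays any role, and \textsc{Clique} can be encoded directly in the free space. For two processors, the entire proof takes four short paragraphs (Section~\ref{sec:two}). It has no case distinction, and its only outside ingredient is the NP-hardness of \textsc{Clique}.

The same idea gives both the multiplicative and the additive result for every fixed number $P \geq 2$ of processors and every fixed $\varepsilon \in (0,1)$ (Section~\ref{sec:more}). If $\varepsilon$ is irrational, our reductions call the approximation algorithm polynomially many times instead of once (Section~\ref{sec:real}).

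\section{Related Work}

Replication has been studied in other partitioning models, e.g.\ for circuits~\cite{Liu} or as a way to improve a given hypergraph partition~\cite{YA}. Thite~\cite{Thite} shows that covering a graph by a given number of small induced subgraphs is NP-complete; this is our zero-cost question with the capacity as part of the input. We follow the model of~\cite{PBY}, where the capacity is a fixed fraction of the nodes. The proof there relies on the hardness of balanced bicliques~\cite{GJ,Johnson} and on their connection to vertex separators, due to M\"uller and Wagner~\cite{MW}.

Several ingredients of our construction are known. Representing each edge by a node, and using that $\binom{k}{2}$ edges fit on $k$ vertices only in a clique, is a classical device; see Johnson~\cite{Johnson} and Marx~\cite{Marx}. The closest reduction to ours is that of van Bevern et al.~\cite[Theorem~1]{Bevern} for vertex bisection. It attaches such edge nodes to one clique, and adds a second, disjoint clique for balance; the separator size there is the input parameter $k$. Papp, Anegg and Yzelman~\cite{PAY} force two large blocks onto different processors in hypergraph partitioning without replication. Two overlapping cliques appear in~\cite[Appendix~A.1]{PBY}, as an example of the savings from replication. Our contribution is to use overlapping cliques as a gadget that prescribes the free space on each processor exactly.

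For the additive result, we replace nodes by many copies, as in~\cite{PBY}; without replication, hardness for an additive $n^{2-\delta}$ goes back to Bui and Jones~\cite{BJ}. Our analysis sets aside small groups of nodes, much like the usual cleaning step in regularity arguments.

\section{Background \& problem definitions}

\subsection{Preliminaries}

All graphs are simple and unweighted. In the \textsc{Clique} problem, we are given a graph $H$ and an integer $k$, and we ask if $H$ has $k$ pairwise adjacent vertices. This problem is NP-complete~\cite{Karp}. Throughout the paper, $H$ has $N$ vertices and $M$ edges, and $q=\binom{k}{2}$. We assume $2 \leq k \leq N$ and $q \leq M$, since other instances are trivial. Note that
\begin{equation} \label{eq:clique}
 \text{$q$ edges with at most $k$ endpoints in total form a $k$-clique.}
\end{equation}
We speak of \emph{vertices} in $H$, and of \emph{nodes} in the graphs we construct.

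\subsection{Graph partitioning with replication}

The integer $P \geq 2$ and the real $\varepsilon \in (0,1)$ are fixed constants. A \emph{partitioning} of a graph $G=(V,E)$ on $n$ nodes consists of parts $V_1, \ldots, V_P$ with union $V$, which may overlap. It is \emph{balanced} if no part has more nodes than the \emph{capacity}
\[ c = \left\lfloor \tfrac{1+\varepsilon}{P} \cdot n \right\rfloor . \]
A node is \emph{replicated} if it lies in at least two parts. An edge is \emph{cut} if no part contains both of its endpoints, and the \emph{cost} is the number of cut edges. We look for a balanced partitioning of minimal cost. Observe that if the cost is $0$, then
\begin{equation} \label{eq:nbr}
 \text{an unreplicated node has all its neighbors in its own part.}
\end{equation}

An approximation algorithm returns a balanced partitioning. We call an approximation guarantee NP-hard if achieving it in polynomial time implies $\mathsf{P}=\mathsf{NP}$. If the optimum is $0$, then an algorithm with a finite factor (even one that depends on $n$) must return a solution of cost $0$.

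Finally, we fix an integer constant $C$ such that $\varepsilon \cdot C \geq 4$ and $(1-\varepsilon) \cdot C \geq 4$.

\section{Theoretical results}

We describe the reductions assuming that $c$ can be computed from $n$ in polynomial time, as is the case for rational $\varepsilon$. Section~\ref{sec:real} removes this assumption.

\subsection{Two processors} \label{sec:two}

We begin with the main theorem of~\cite{PBY}. The construction is shown in Figure~\ref{fig:two}.

\begin{theorem} \label{th:main}
Let $P=2$ and $\varepsilon \in (0,1)$. Achieving any finite approximation factor for graph partitioning with replication is NP-hard.
\end{theorem}

\begin{proof}
Given $(H,k)$, we build a graph $G$ whose optimum is $0$ if and only if $H$ has a $k$-clique. Let $n=C \cdot (N+M)$. Then $\frac{1+\varepsilon}{2} \cdot n$ lies between $\frac{n}{2}$ and $n$, at distance at least $2(N+M)$ from both, so
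\begin{equation} \label{eq:range}
 \tfrac{n+k}{2} \, \leq \, c \, \leq \, n-M-N .
\end{equation}

Place $n-M$ nodes in a row, starting with the $N$ vertices of $H$. Form a clique $K_1$ on the first $c-(M-q)$ nodes, and a clique $K_2$ on the last $c-(q+k)$ nodes. By~\eqref{eq:range}, the two cliques fit into the row and cover it, and the vertices of $H$ lie in $K_1 \setminus K_2$. For each of the $M$ edges of $H$, add an \emph{edge node} that is adjacent to the two endpoints of this edge.

Suppose $H$ has a $k$-clique. Let $V_2$ consist of $K_2$, these $k$ vertices, and the $q$ edge nodes between them. Let $V_1$ consist of $K_1$ and the other $M-q$ edge nodes. Both parts have size $c$, and no edge is cut.

Conversely, take a balanced partitioning of cost $0$. Each $K_i$ lies within one part, since an edge from a node outside $V_1$ to a node outside $V_2$ would be cut. As $|K_1 \cup K_2|=n-M>c$, no part contains both, so we may assume $K_1 \subseteq V_1$ and $K_2 \subseteq V_2$. Now $V_1$ has room for only $M-q$ further nodes, so some $q$ edge nodes lie outside $V_1$. By~\eqref{eq:nbr}, they and their neighbors lie in $V_2 \setminus K_2$, which has at most $q+k$ nodes. Hence these $q$ edges of $H$ have at most $k$ endpoints, and they form a $k$-clique by~\eqref{eq:clique}.
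\end{proof}

\begin{figure}[t]
\centering
\resizebox{0.44\textwidth}{!}{\begin{tikzpicture}[x=1pt,y=1pt]
  \draw[very thick, dashed, rounded corners] (-10,-10) rectangle (150,10);
  \draw[very thick, dashed, gray, rounded corners] (90,-14) rectangle (230,14);
  \foreach \a/\b/\x in {0/20/0, 0/40/20, 20/40/40, 40/60/60}{
    \draw (\a,0) -- (\x,35) -- (\b,0);
    \draw[fill=white] (\x-3,32) rectangle (\x+3,38);
  }
  \foreach \x in {0,20,40,60}{\draw[fill=gray] (\x,0) circle (3.5pt);}
  \foreach \x in {80,100,...,220}{\draw[fill=white] (\x,0) circle (3.5pt);}
  \node[anchor=west] at (68,35) {\small $M$ edge nodes};
  \node at (40,-24) {\small $|K_1|=c-(M-q)$};
  \node at (180,-24) {\small $|K_2|=c-(q+k)$};
\end{tikzpicture}}
\caption{Schematic view of the graph in Theorem~\ref{th:main}. The dashed sets are cliques, and the vertices of $H$ are grey. The cliques leave room for $M-q$ and $q+k$ further nodes, respectively.}
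\label{fig:two}
\end{figure}

\subsection{Additive error and more processors} \label{sec:more}

The next theorem extends Theorem~\ref{th:main} to any fixed $P$. For $P=2$, it recovers the additive bound of~\cite[Theorem~4.2]{PBY}.

\begin{theorem} \label{th:add}
Let $P \geq 2$, $\varepsilon \in (0,1)$ and $\delta>0$ be fixed. In graph partitioning with replication, it is NP-hard to find a balanced partitioning of cost at most $n^{2-\delta}$ in graphs whose optimum is $0$. In particular, achieving any finite factor, or an additive error of $n^{2-\delta}$, is NP-hard.
\end{theorem}

The full proof is in Appendix~\ref{app:proofs}. On a high level, we arrange $P$ overlapping cliques in a ring, and represent each vertex and edge of $H$ by $t$ nodes. If $H$ has no $k$-clique, then cost $0$ remains impossible even if the parts may exceed the capacity by anything less than $\frac{t}{P}$. On the other hand, a solution of low cost can be turned into one of cost $0$ by placing a few nodes on all processors.

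\subsection{Irrational values of \texorpdfstring{$\varepsilon$}{epsilon}} \label{sec:real}

Apart from the constant $C$, our constructions depend on $\varepsilon$ only through the integer $c$, and their analysis uses nothing about $c$ except~\eqref{eq:range} (for Theorem~\ref{th:add}, except~\eqref{eq:range2}). We can therefore try all the at most $n$ integers $c$ in this range. For each of them, we build the graph and run the approximation algorithm within its polynomial time bound. We accept if it returns a partitioning with parts of size at most $c$ and cost $0$ (for Theorem~\ref{th:add}, cost below the threshold $s^2$ of Appendix~\ref{app:final}). Acceptance for any $c$ implies that $H$ has a $k$-clique. If $H$ has one, then we accept for the true capacity. Thus both theorems hold for every real $\varepsilon \in (0,1)$.

\section{Conclusion}

The inapproximability of partitioning with replication follows from \textsc{Clique} in a single step. Overlapping cliques consume the slack given by $\varepsilon$, and leave each processor with exactly the space that the reduction needs. This works for every fixed $P \geq 2$ and $\varepsilon \in (0,1)$. Our graphs are dense, and it would be interesting to find an equally short argument for graphs of bounded degree.

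\begin{thebibliography}{99}

\bibitem{Bevern}
R. van Bevern, A. E. Feldmann, M. Sorge, and O. Such\'y.
On the parameterized complexity of computing balanced partitions in graphs.
\emph{Theory of Computing Systems} 57 (2015), 1--35. arXiv:1312.7014.

\bibitem{BJ}
T. N. Bui and C. Jones.
Finding good approximate vertex and edge partitions is NP-hard.
\emph{Information Processing Letters} 42 (1992), 153--159.

\bibitem{GJ}
M. R. Garey and D. S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W. H. Freeman, 1979.

\bibitem{Johnson}
D. S. Johnson.
The NP-completeness column: An ongoing guide.
\emph{Journal of Algorithms} 8 (1987), 438--448.

\bibitem{Karp}
R. M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}. Plenum Press, 1972, 85--103.

\bibitem{Liu}
L.-T. Liu, M.-T. Kuo, C.-K. Cheng, and T. C. Hu.
A replication cut for two-way partitioning.
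\emph{IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems} 14 (1995), 623--630.

\bibitem{Marx}
D. Marx.
Parameterized graph separation problems.
\emph{Theoretical Computer Science} 351 (2006), 394--406.

\bibitem{MW}
R. M\"uller and D. Wagner.
$\alpha$-Vertex separator is NP-hard even for 3-regular graphs.
\emph{Computing} 46 (1991), 343--353.

\bibitem{PAY}
P. A. Papp, G. Anegg, and A. N. Yzelman.
Partitioning hypergraphs is hard: Models, inapproximability, and applications.
In \emph{Proceedings of SPAA}, 2023. arXiv:2208.08257.

\bibitem{PBY}
P. A. Papp, T. B\"ohnlein, and A. N. Yzelman.
Replication in graph partitioning and scheduling problems.
arXiv:2605.00209, 2026.

\bibitem{Thite}
S. Thite.
On covering a graph optimally with induced subgraphs.
arXiv:cs/0604013, 2006.

\bibitem{YA}
V. Yazici and C. Aykanat.
Constrained min-cut replication for $K$-way hypergraph partitioning.
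\emph{INFORMS Journal on Computing} 26 (2014), 303--320.

\end{thebibliography}

\appendix

\section{Theoretical results} \label{app:proofs}

This appendix proves Theorem~\ref{th:add}. It is not needed for Theorem~\ref{th:main}.

\subsection{Construction for \texorpdfstring{$P$}{P} processors}

Given $(H,k)$ and an integer $t \geq 1$, we build a graph $G_t$ on $n$ nodes, where
\[ W = t(N+M), \qquad b = CW, \qquad n = Pb + tM . \]
The number $\frac{1+\varepsilon}{P} \cdot n$ lies between $(1+\varepsilon) b$ and $(1+\varepsilon) b + W$. Since $\varepsilon b$ and $(1-\varepsilon) b$ are both at least $4W$, we have
\begin{equation} \label{eq:range2}
 b+W \, \leq \, c \, \leq \, 2b-3W .
\end{equation}
The free space on the processors will be $r_1=t(M-q)$, $r_2=t(q+k)$, and $r_i=0$ for $i \geq 3$. Note that $\sum_i r_i = t(M+k) \leq W$.

Take disjoint blocks $B_1, \ldots, B_P$ of $b$ nodes each, and let $B_{P+1}=B_1$. For each $i$, form a clique $K_i$ of size $c-r_i$ from $B_i$ and the first $c-r_i-b$ nodes of $B_{i+1}$. By~\eqref{eq:range2}, the latter number is between $0$ and $b-3W$. Hence the set $Q_i \subseteq B_i$ of nodes that belong to $K_i$ alone has size at least $3W$. Every other node of $B_i$ belongs to exactly two of the cliques; we call these nodes \emph{shared}. For $i \neq j$, we get
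\begin{equation} \label{eq:union}
 |K_i \cup K_j| \, \geq \, |K_i|+|Q_j| \, \geq \, c+2W .
\end{equation}

For the vertices $v$ of $H$, select pairwise disjoint sets $Y_v \subseteq Q_1$ of $t$ nodes each. For every edge $e=\{u,v\}$ of $H$, add a set $X_e$ of $t$ new \emph{edge nodes}, each adjacent to all of $Y_u \cup Y_v$. This completes $G_t$.

\begin{lemma} \label{lem:ring}
If $H$ has a $k$-clique, then $G_t$ has a partitioning of cost $0$ with parts of size $c$. If $G_t$ has a partitioning of cost $0$ with all parts smaller than $c+\frac{t}{P}$, then $H$ has a $k$-clique.
\end{lemma}

\begin{proof}
Given a $k$-clique, start from $V_i=K_i$ for all $i$. Add the $k$ sets $Y_v$ and the $q$ sets $X_e$ of the $k$-clique to $V_2$, and the other $M-q$ sets $X_e$ to $V_1$. All parts have size $c$, and no edge is cut.

Now take a partitioning of cost $0$ with all parts smaller than $c+\frac{t}{P}$. By~\eqref{eq:union}, no part contains two of the cliques $K_i$, so by~\eqref{eq:nbr}, all shared nodes are replicated. If all nodes of some $Q_j$ were replicated as well, we would have
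\[ \sum_i |V_i| \, \geq \, \sum_i |K_i| + |Q_j| \, \geq \, Pc-W+3W \, > \, Pc+t , \]
which contradicts the size bound. Thus each $Q_j$ has an unreplicated node, and the part of this node contains $K_j$. These $P$ parts are distinct, so we may assume $K_i \subseteq V_i$ for all $i$. Then $|V_i \setminus K_i| < r_i+\frac{t}{P}$.

Let $X$ be the set of edge nodes that lie only in $V_2$. The other parts together contain fewer than $r_1+(P-1) \cdot \frac{t}{P}$ of the $tM$ edge nodes, so $|X| > t(q-1)+\frac{t}{P}$. Hence $X$ intersects $X_e$ for at least $q$ edges $e$. Let $\ell$ be the total number of endpoints of these edges. By~\eqref{eq:nbr}, $V_2 \setminus K_2$ contains both $X$ and the $\ell$ corresponding sets $Y_v$, so
\[ t(q-1)+\tfrac{t}{P}+t\ell \, < \, |V_2 \setminus K_2| \, < \, t(q+k)+\tfrac{t}{P} . \]
This gives $\ell \leq k$, and $H$ has a $k$-clique by~\eqref{eq:clique}.
\end{proof}

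\subsection{From low cost to zero cost}

\begin{lemma} \label{lem:repair}
Suppose the nodes of a graph are divided into at most $R$ classes, such that the adjacency of two distinct nodes depends only on their classes. Let $s \geq 1$ be an integer. Then every partitioning of cost below $s^2$ can be turned into one of cost $0$ by adding fewer than $2^P R s$ nodes to each part.
\end{lemma}

\begin{proof}
Put two nodes into the same group if they have the same class and lie in exactly the same parts. There are at most $2^P R$ groups. Add every group of fewer than $s$ nodes to all the parts. If an edge is still cut, then its endpoints lie in two groups of size at least $s$ that have no part in common. All pairs between these two groups are then cut edges of the original partitioning, so its cost was at least $s^2$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:add}} \label{app:final}

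Lemma~\ref{lem:repair} applies to $G_t$ with $R=N+M+2P$. The classes are the sets $X_e$, the sets $Y_v$, the sets $Q_i \setminus \bigcup_v Y_v$, and the sets $B_i \setminus Q_i$.

Let $t=P \cdot 2^P R s$. Then $n=\lambda s$, where the integer
\[ \lambda = P \cdot 2^P R \cdot \bigl( PC(N+M)+M \bigr) \]
does not depend on $s$, and is polynomial in the size of $H$. Fix an integer $a \geq \frac{2}{\delta}$, and choose $s=\lambda^a$. Then $n=\lambda^{a+1}$ is also polynomial, and $n^{\delta}>\lambda^2$, so $s^2 = n^2/\lambda^2 > n^{2-\delta}$.

If $H$ has a $k$-clique, then the optimum in $G_t$ is $0$ by Lemma~\ref{lem:ring}, so an algorithm as in the theorem returns a balanced partitioning of cost below $s^2$. Conversely, suppose that $G_t$ has any partitioning of cost below $s^2$ with parts of size at most $c$. Lemma~\ref{lem:repair} turns it into one of cost $0$ with all parts smaller than $c+2^P R s=c+\frac{t}{P}$, so $H$ has a $k$-clique by Lemma~\ref{lem:ring}. Checking the output of the algorithm therefore decides \textsc{Clique}. \qed

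\end{document}
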